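# NEAR-LINEAR ORACLE COMPLEXITY FOR WEAK MINTY PROBLEMS WITHOUT MARGIN DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The weak Minty condition lets first-order methods find zeros of nonmonotone $L$-Lipschitz operators, but their guarantees deteriorate as its parameter $\kappa$ approaches $1/L$. From initial distance $D$, the convergence theorem for the bilevel method BiGAP needs $\mathcal O(L^2D^2(1-\kappa L)^{-3}\epsilon^{-2})$ oracle calls to reach residual $\epsilon$. We show that the dependence on the margin $1-\kappa L$ can be removed entirely. For every such operator on $\mathbb R^d$ with $\kappa L<1$, a deterministic method that does not know $\kappa$ needs only $d\cdot\mathrm{polylog}(dLD/\epsilon)$ calls, even with convex constraints. Among bounds uniform in the margin, this is optimal up to logarithms, including for randomized methods. The proof rests on a rigidity property: a transform of the operator is nearly linear, so one matrix can guide all steps of a cutting-plane method. Under the assumptions of the BiGAP theorem, a variant needs $\widetilde{\mathcal O}(L^2D^2\epsilon^{-2})$ calls, independently of both the margin and the dimension.

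## 1 INTRODUCTION

Training several interacting models leads to an equation $H(z)=0$ whose operator is usually neither a gradient nor monotone. The weak Minty condition of Diakonikolas et al. (2021) is a standard assumption under which such equations remain tractable. Its admissible range has grown from $\kappa L<1/8$ to $\kappa L<1$ (Alacaoglu et al., 2024; Pethick et al., 2025). The BiGAP paper (Anonymous, 2027) covers this full range with a single-call anchored iteration and applies it to incentive learning in a questioner–solver game.

These guarantees are not uniform over the range. Write $\gamma=1-\kappa L$ for the *margin*. The bounds of Anonymous (2027), Alacaoglu et al. (2024), and Bi (2026) all scale as $\gamma^{-3}\epsilon^{-2}$. This matters for penalty methods, whose operator changes with the penalty parameter. In particular, the equilibrium complexity of BiGAP assumes that the margin stays bounded away from zero as the penalty grows.

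**From iteration to localization.** In finite dimension, one can locate the solution with about $d\log(1/\epsilon)$ separating hyperplanes, an approach used under the ordinary Minty condition by Anagnostides et al. (2025). Under the weak Minty condition, the natural hyperplane comes from a resolvent with step between $\kappa$ and $1/L$. Computing it takes about $1/\gamma$ calls by fixed-point iteration, or about $d$ calls by an inner cutting-plane method. This direct adaptation therefore costs roughly $d/\gamma$ or $d^2$ calls, times logarithms that involve $\gamma$.

**One matrix for all cuts.** We use a resolvent whose step is independent of $\kappa$ and may be smaller than $\kappa$. It need not give a separating hyperplane, but it defines a nonexpansive map that almost preserves norms. We search this map along a ray predicted by a matrix. The search finds either a separating hyperplane or a large prediction error, which we use to correct the matrix. Any positive margin makes the map surjective, and surjectivity forces it to be nearly linear. As a result, fewer than $6d$ corrections occur in the whole run.

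The contributions are the following:

- **A near-linear bound without the margin.** For all $\kappa L<1$, residual $\epsilon$ is reached in $d\cdot\mathrm{polylog}(dLD/\epsilon)$ calls. The result covers inclusions with a maximally monotone term.
- **A matching dependence on dimension.** Any bound that is uniform over $\kappa L<1$ must be $\Omega(d)$, even at constant accuracy and with randomization.
- **Stronger guarantees for the BiGAP operator.** We obtain a bound of $\widetilde{\mathcal O}(\min\{d,L^2D^2\epsilon^{-2}\})$ and remove the uniform-margin hypothesis from the equilibrium complexity.

Appendix A discusses earlier work and the origins of the tools we use.

## 2 WEAK MINTY PROBLEMS AND THE BIGAP OPERATOR

### 2.1 The Operator Class

Let $H:\mathbb R^d\to\mathbb R^d$, and let $A$ be maximally monotone, for example the normal cone of a closed convex set. Write $\Gamma=\{(z,g):g\in H(z)+A(z)\}$. Vector norms are Euclidean, and $\mathbb B(z,r)$ is a closed ball.

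**Assumption 2.1.** The operator $H$ is $L$-Lipschitz with $L>0$. There are $\kappa\ge0$ and $z^\star$ with $(z^\star,0)\in\Gamma$ and $\|z_0-z^\star\|\le D$ such that
$$\langle g,z-z^\star\rangle\ge-\kappa\|g\|^2\qquad\text{for all }(z,g)\in\Gamma.\tag{1}$$

A method receives $z_0,L,D$ and an accuracy $0<\epsilon\le LD$. One *oracle call* evaluates $H$ once and a resolvent $(I+sA)^{-1}$ once. An *$\epsilon$-solution* is a pair $(z,g)\in\Gamma$ with $\|g\|\le\epsilon$. When $A=0$, this means $\|H(z)\|\le\epsilon$.

### 2.2 The BiGAP Operator

In Anonymous (2027), $z=(x,\phi,\psi)$ collects the incentive, questioner, and solver parameters. There $A=0$, and $H=\mathcal H_\lambda$ is a game operator with penalty $\lambda>0$. Its policy blocks are $\nabla_\phi f+\lambda\nabla_\phi g_Q$ and $\nabla_\psi f+\lambda\nabla_\psi g_S$, where $f$ is the task loss and $g_Q,g_S$ are the players' losses.

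That paper's Assumption D.2 makes $H$ Lipschitz with $L=\mathcal O(1+\lambda)$, and its Assumption D.7 is the weak Minty condition. For $\kappa L<1$, its Theorem 4.1 states
$$\frac1T\sum_{t<T}\|H(z_t)\|^2\le\frac{128L^2D^2}{(1-\kappa L)^3T},\tag{2}$$
and the iterate with the smallest residual is returned. We improve the number of calls needed for the returned point.

Assumption D.2 also makes the operator bounded. Let $C_f,C_Q,C_S,C_r$ be the Lipschitz constants of $f,g_Q,g_S$ and the rewards. The decomposition in the proof of Lemma D.6 there, together with its equations 44–45, gives
$$\|\mathcal H_\lambda(z)\|\le C_f+\lambda(C_Q+C_S+2C_r).\tag{3}$$

## 3 SECANT-GUIDED CUTTING

Dividing $H$, $A$, and $\epsilon$ by $L$, we take $L=1$ in this section and in the upper-bound proofs. Given a scale $\bar D\ge D$, set
$$J=32+2\lceil\log_2(\bar D/\epsilon)\rceil,\qquad\theta=(32J)^{-2},\qquad\eta=\sqrt{1-\theta},\qquad s=\frac{1+\eta}2,$$
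$$K=\lceil16\theta^{-1}\ln(1/\theta)\rceil,\qquad t_j=2^{j-6}\epsilon,\qquad\varrho=\theta\epsilon/300.$$
None of these parameters involves $\kappa$.

### 3.1 A Nearly Isometric Transform

Fix a center $c$ and a displacement $p$. The map
$$z\mapsto(I+sA)^{-1}\big(c+p-sH(z)\big)\tag{4}$$
is an $s$-contraction. Hence exactly one pair $(z,g)\in\Gamma$ satisfies $z-c+sg=p$. Define
$$N_c(p)\triangleq\eta(z-c)+sg=\eta p+\tfrac\theta2g.\tag{5}$$
This map is nonexpansive, and $\|N_{z^\star}(p)\|\ge\eta\|p\|$. If $N_c$ shortens some $p$ by more than this factor, then the corresponding $g$ separates $c$ from $z^\star$ (Lemma B.1).

To evaluate the transform, $\mathrm{Probe}(c,p)$ applies (4) $K$ times from $z^0=c$ and returns
$$z=z^K,\qquad g=H(z^K)-H(z^{K-1})+\frac{c+p-z^K}s,$$
$$\hat p=z-c+sg,\qquad\hat n=\eta(z-c)+sg.$$
Then $(z,g)\in\Gamma$ and $\hat n=N_c(\hat p)$ hold exactly. A probe costs $K+1$ calls.

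### 3.2 Cuts and Secant Updates

A matrix $W$ models the transform at the largest scale $t_J$. Each round searches in the direction that, according to $W$, moves $N_c(0)$ toward the origin.

---

**Algorithm 1** Secant-Guided Cutting

**Initialize** $c=z_0$, $W=\eta I$, and $\mathcal P=\mathbb B(z_0,2D)$. Repeat the following round.

**Phase 1: Stopping test and direction**

1. Compute $(z,g,\hat p,\hat n)=\mathrm{Probe}(c,0)$. If $\|g\|\le\epsilon$, **return** $(z,g)$.
2. Set $e=\hat n/\|\hat n\|$. Let $i$ be the largest integer with $t_i\le\|\hat n\|/(16\theta)$.
3. Choose a unit vector $u$ with $Wu=-\sigma e$ for some $\sigma\ge0$: normalize $-W^{-1}e$, or take a kernel vector if $W$ is singular.

**Phase 2: Ray search**

To *visit* $j$, obtain $g_j,\hat p_j,\hat n_j$ from $\mathrm{Probe}(c,t_ju)$ and set $\hat b_j=\hat n_j/t_j$. The index is *short* if $\|\hat n_j\|^2\le(1-2\theta)\|\hat p_j\|^2$. It *passes* if $\langle\hat b_j,e\rangle\ge-\frac14-\frac j{4J}$, and otherwise *fails*.

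4. Visit $i$ and $J$.
5. If neither is short and $J$ fails, bisect $\{i,\dots,J\}$ until a short index appears. A passing midpoint replaces the lower endpoint, and a failing midpoint replaces the upper endpoint.

**Phase 3: Cut or secant update**

6. If a short index $j$ was found, make a *cut* using one rule fixed in advance:
   - *Centroid rule:* replace $\mathcal P$ by $\{y\in\mathcal P:\langle g_j,y-c\rangle\le0\}$, and move $c$ to its centroid.
   - *Step rule:* replace $c$ by $c-\varrho g_j/\|g_j\|$.
7. Otherwise make the *secant update* $W\leftarrow W+(\hat b_J-Wu)u^\top$.

---

## 4 CONVERGENCE GUARANTEES

### 4.1 Oracle Complexity Without the Margin

All constants hidden by $\mathcal O(\cdot)$ in the next two theorems are absolute.

**Theorem 4.1** (Margin-free convergence). *Under Assumption 2.1 with $\kappa L<1$, Algorithm 1 with the centroid rule and $\bar D=dD$ returns an $\epsilon$-solution after*
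$$\mathcal O\big(d\,\Lambda^3\log^2\Lambda\big)\ \text{oracle calls},\qquad\Lambda=2+\log_2\frac{dLD}\epsilon.$$

For comparison with (2), let $A=0$ and bound $\Lambda^3\log^2\Lambda$ by $\mathcal O(\Lambda^4)$. A budget of $T$ calls then yields a point with
$$\|H(\hat z)\|\le4dLD\exp\big(-c_0(T/d)^{1/4}\big),$$
where $c_0>0$ is absolute. If the right side exceeds $LD$, the point $z_0$ suffices.

When the dimension is very large and the margin is moderate, (2) can be the better bound. Alternating calls between the two methods attains the smaller complexity within a factor of two.

Centroids are expensive to compute. A standard substitution gives the same oracle bound with polynomially many arithmetic operations (Remark B.6).

For operators that are linear up to a bounded term, the dimension can be replaced by the size of the linear part.

**Theorem 4.2** (Dimension-free version). *Let Assumption 2.1 hold with $A=0$ and $\kappa L\le1$. Suppose $\|H(z)-M(z-z^\star)\|\le B$ for all $z$, where $B$ is known and the matrix $M$ is unknown. Algorithm 1 with the step rule and $\bar D=D+B/L$ returns an $\epsilon$-solution after*
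$$\mathcal O\left(\Big(\frac{\ell^4L^2D^2}{\epsilon^2}+\frac{\|M\|_F^2}{L^2}\Big)\ell^2\log^2\ell\right)\ \text{oracle calls},\qquad\ell=2+\log_2\frac{LD+B}\epsilon.$$

By (3), this applies to the BiGAP operator with $M=0$.

### 4.2 Optimality in the Dimension

**Theorem 4.3** (Lower bound). *For every $d$ and $L,D>0$ there is $\kappa_d<1/L$ with the following property. Suppose a randomized method makes at most $T$ calls and finds an $(LD/2)$-solution with probability at least $2/3$ on every instance of Assumption 2.1 with $A=0$ and $\kappa=\kappa_d$. Then $T\ge d/4-1$.*

For $\epsilon\le LD/2$, the worst-case complexity over $\kappa L<1$ is therefore $d$, up to powers of $\log(dLD/\epsilon)$. The hard operators are unbounded, so this lower bound concerns the general class and not the subclass satisfying (3). The strict inequality in Theorem 4.1 cannot be dropped (Remark B.7).

### 4.3 From Stationarity to Equilibrium

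Let $\delta_Q,\delta_S$ be the two players' best-response gaps. As in Assumption D.9 of the BiGAP paper, *gradient dominance* at a point means $2\mu\delta_Q\le\|\nabla_\phi g_Q\|^2$ and $2\mu\delta_S\le\|\nabla_\psi g_S\|^2$, with $\mu>0$.

**Corollary 4.4** (Equilibrium without a uniform margin). *Fix $\varepsilon>0$ and $\lambda=C_f\sqrt{2/(\mu\varepsilon)}$. Let $\mathcal H_\lambda$ satisfy the hypotheses of (2), and let $0<\epsilon\le\min\{C_f,LD\}$. A point with $\|\mathcal H_\lambda\|\le\epsilon$ can be found in*
$$\widetilde{\mathcal O}\big(\min\{d,\,L^2D^2\epsilon^{-2}\}\big)$$
*calls, where the hidden logarithms do not involve $\kappa$. If gradient dominance holds at this point, its policies form an $\varepsilon$-Nash equilibrium.*

For fixed $d$ and $D$, this cost is polylogarithmic in $1/\varepsilon$ and $1/\epsilon$. The corresponding bound in Anonymous (2027) is $\mathcal O(\varepsilon^{-1}\epsilon^{-2})$ and requires a margin that is uniform in $\lambda$. All proofs are in Appendix B.

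## 5 CONCLUSION

In finite dimension, a positive weak Minty margin is needed only for a qualitative property, the surjectivity of a transformed operator. Its size need not enter the oracle complexity, and the best margin-free bound is nearly linear in the dimension. These results concern exact oracles, and their constants are large. We have not determined the optimal powers of the logarithms.

## A RELATED WORK

**Weak Minty methods.** The admissible range was extended to $\kappa L<1/2$ by Pethick et al. (2022), to about $0.63$ by Fan et al. (2024), and to $\kappa L<1$ by Alacaoglu et al. (2024). Pethick et al. (2025) removed a logarithm from the last result by using halfspaces that remain valid for inexact proximal points. Our probes rely on the same observation. Bi (2026) showed that fixed-step optimistic gradient covers the full range.

**Cutting planes under the Minty condition.** The closest algorithmic work is Anagnostides et al. (2025), who combine extragradient steps with the ellipsoid method. We follow their plan of finding either an approximate solution or a cut with positive depth. Soleymani et al. (2026) develop a resolvent-based ellipsoid method for Minty inclusions. What is new here is producing the cuts at polylogarithmic amortized cost, uniformly over $\kappa L<1$.

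**Rigidity and secant updates.** The transform (5) is a variant of the correspondence between monotone and nonexpansive maps (Minty, 1962; Bauschke et al., 2021). Approximation of near-isometries by affine maps goes back to John (1961), with logarithmic dimension dependence due to Kalton (2003). Lemma B.4 adapts two classical ideas: the repeated splitting of random sums used for twisted sums (Enflo et al., 1975), and the Gaussian argument behind the extension theorem of Maurey (1974). The secant update is that of Broyden (1965). Learning a matrix from unsuccessful line searches also appears in Jiang et al. (2023). Theorem 4.3 uses a standard rotation-invariance argument, as in Simchowitz et al. (2018).

## B THEORETICAL DETAILS AND PROOFS

Until the proof of Theorem 4.3, Assumption 2.1 holds with $L=1$ and $\kappa\le1$. Since $J\ge32$, $2^{J/2}\ge J^2$, and $2^{J/2}\ge2^{16}\bar D/\epsilon$, the parameters satisfy
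$$\theta\le2^{-20},\qquad\theta=4s(1-s),\qquad t_J\ge\bar D/\theta.\tag{6}$$
Lipschitz continuity of $H$ and monotonicity of $A$ give
$$\langle g-g',z-z'\rangle\ge-\|z-z'\|^2\qquad\text{for }(z,g),(z',g')\in\Gamma.\tag{7}$$
Write $N_\star=N_{z^\star}$.

**Lemma B.1** (Properties of the transform).

*(a) Each $N_c$ is nonexpansive, and $\|N_c(p)-N_\star(p)\|\le2\|c-z^\star\|$.*

*(b) If $(z,g)$ is the pair defining $N_c(p)$, then $\eta\theta\langle g,c-z^\star\rangle\ge\eta^2\|p\|^2-\|N_c(p)\|^2$.*

*(c) $N_\star(0)=0$ and $\|N_\star(p)\|\ge\eta\|p\|$.*

*(d) If $\kappa<1$, then $N_\star$ is surjective.*

*Proof.* (a) Let $(z,g)$ and $(z',g')$ correspond to $p$ and $p'$. Since $2s(1-\eta)=1-\eta^2=\theta$, expansion and (7) give
$$\|p-p'\|^2-\|N_c(p)-N_c(p')\|^2=\theta\big(\|z-z'\|^2+\langle g-g',z-z'\rangle\big)\ge0.$$
The second claim follows from $N_c(p)=N_\star(p+c-z^\star)-\eta(c-z^\star)$.

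(b) We have $p+c-z^\star=z-z^\star+sg$, so (1) gives $\langle g,p+c-z^\star\rangle\ge-(1-s)\|g\|^2$. By (5) and (6),
$$\begin{aligned}\|N_c(p)\|^2-\eta^2\|p\|^2+\eta\theta\langle g,c-z^\star\rangle&=\eta\theta\langle g,p+c-z^\star\rangle+\tfrac{\theta^2}4\|g\|^2\\&\ge\theta(1-s)(s-\eta)\|g\|^2\ge0.\end{aligned}$$

(c) The pair defining $N_\star(0)$ is $(z^\star,0)$. The inequality is (b) with $c=z^\star$.

(d) Fix $n\in\mathbb R^d$ and $R>0$, and let $\Pi_R$ be the projection onto $\mathbb B(0,R)$. By Brouwer's theorem, $p\mapsto\Pi_R(p+n-N_\star(p))$ has a fixed point $p$. It satisfies $n=N_\star(p)+ap$ for some $a\ge0$, with $a=0$ if $\|p\|<R$. It therefore suffices to bound $\|p\|$ independently of $R$.

Let $(z,g)$ define $N_\star(p)$, and put $y=z-z^\star$. Then
$$n=(\eta+a)(y+\tau g),\qquad\tau=\frac{s(1+a)}{\eta+a}\in[s,s/\eta].$$
Hence $\|y+\tau g\|\le\|n\|/\eta$. Also $2\tau-1\ge\eta$ and $\tau^2\ge2\tau-1$. Applying (7) with $(z^\star,0)$ and then (1),
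$$\|y+\tau g\|^2\ge(2\tau-1)\langle g,y\rangle+\tau^2\|g\|^2\ge\eta(1-\kappa)\|g\|^2.$$
Thus $g$ is bounded independently of $R$, and so is $p=(y+\tau g)-(\tau-s)g$. ∎

Part (d) is the only place where the strict inequality $\kappa<1$ is used.

**Lemma B.2** (Probe accuracy). *Let $r=\|N_c(0)\|$. The output of $\mathrm{Probe}(c,p)$ satisfies*
$$\|\hat n-N_c(p)\|\le\|\hat p-p\|\le\theta^2\max\{\|p\|,r\}.$$

*Proof.* The first inequality is nonexpansiveness. Let $z^\infty$ be the fixed point of (4). Since $\hat p-p=s(H(z^K)-H(z^{K-1}))$,
$$\|\hat p-p\|\le s^K\|z^1-z^0\|\le2s^K\|z^\infty-c\|.$$
The vector $(1-\eta)(z^\infty-c)=p-N_c(p)$ has norm at most $2\|p\|+r$. Moreover, $1-\eta\ge\theta/2$ and $s^K\le\exp(-K\theta/4)\le\theta^4$. The error is thus at most $12\theta^3\max\{\|p\|,r\}$, and $12\theta\le1$. ∎

**Lemma B.3** (Outcome of a round). *A round with $\|c-z^\star\|\le3D$ is well defined and uses $\mathcal O(J^2\log^2J)$ calls. If it does not return, one of the following holds.*

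*(a) It makes a cut with $g_j\ne0$ and $\langle g_j,c-z^\star\rangle\ge\varrho\|g_j\|$.*

*(b) It makes a secant update with $\|\hat b_J-Wu\|\ge0.85$ and $\|\hat b_J-N_\star(t_Ju)/t_J\|\le7\theta$.*

*Proof.* Suppose the round does not return, and put $r=\|N_c(0)\|$.

*Step 1: the range of scales.* For the probe in Phase 1, Lemma B.2 gives $\|\hat p\|\le\theta^2r$ and $\|\hat n-N_c(0)\|\le\theta^2r$. By (5),
$$\theta\epsilon/2<\theta\|g\|/2\le\|\hat n\|+\|\hat p\|\le2\|\hat n\|.$$
Hence $r>0$ and $i\ge0$. Lemma B.1 gives $r\le6D$, so $\|\hat n\|\le7D$, and (6) implies $i<J$. The choice of $i$ yields
$$15\theta\le r/t_i\le33\theta.\tag{8}$$

For $i\le j\le J$, let $b_j=N_c(t_ju)/t_j$. Nonexpansiveness gives $\|b_j\|\le1+r/t_j$. Together with (8) and Lemma B.2, this gives
$$\|b_j\|^2\le1+67\theta,\qquad\|\hat b_j-b_j\|\le\|\hat p_j/t_j-u\|\le\theta^2.\tag{9}$$
If $j$ is not short, then
$$\|\hat b_j\|^2\ge(1-2\theta)(1-\theta^2)^2\ge1-3\theta,\qquad\|b_j\|^2\ge1-4\theta.\tag{10}$$

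*Step 2: the index $i$ is short or passes.* Suppose it is not short. Put $e^\circ=N_c(0)/r$, so that $\|e-e^\circ\|\le2\theta^2$. Squaring $\|t_ib_i-re^\circ\|\le t_i$ and using (8) and (10),
$$\langle b_i,e^\circ\rangle\ge\frac{t_i}{2r}\big(\|b_i\|^2-1\big)\ge-\frac2{15}.$$
By (9), $\langle\hat b_i,e\rangle\ge-\frac2{15}-5\theta^2\ge-\frac14$.

*Step 3: bisection finds a short index.* Until a short index appears, both endpoints are not short, the lower one passes, and the upper one fails. Suppose they are adjacent, say $j$ and $j+1$. The two tests give $\|\hat b_{j+1}-\hat b_j\|>1/(4J)$.

Nonexpansiveness also gives $\|2b_{j+1}-b_j\|\le1$. By (9) and (10),
$$2\|b_{j+1}-b_j\|^2=\|2b_{j+1}-b_j\|^2-2\|b_{j+1}\|^2+\|b_j\|^2\le75\theta.$$
Therefore
$$\|\hat b_{j+1}-\hat b_j\|\le\sqrt{37.5\,\theta}+2\theta^2<8\sqrt\theta=\frac1{4J},$$
a contradiction. A short index must appear within $\lceil\log_2J\rceil$ bisection steps. Each probe costs $\mathcal O(J^2\log J)$ calls, which proves the cost bound.

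*Step 4: a short index gives (a).* Apply Lemma B.1(b) at $\hat p_j$. Since $\eta^2=1-\theta$, it gives $\langle g_j,c-z^\star\rangle\ge\|\hat p_j\|^2>0$. Also $\theta\|g_j\|/2=\|\hat n_j-\eta\hat p_j\|\le2\|\hat p_j\|$. Hence
$$\frac{\langle g_j,c-z^\star\rangle}{\|g_j\|}\ge\frac{\theta\|\hat p_j\|}4\ge\frac{\theta(1-\theta^2)\epsilon}{256}\ge\varrho.$$

*Step 5: otherwise (b) holds.* If no short index is found, then $J$ is not short and passes, so $\langle\hat b_J,e\rangle\ge-1/2$. Since $Wu=-\sigma e$ with $\sigma\ge0$,
$$\|\hat b_J-Wu\|^2\ge1-3\theta-\sigma+\sigma^2\ge\tfrac34-3\theta\ge0.85^2.$$
Finally, (9), Lemma B.1(a), and (6) give $\|\hat b_J-N_\star(t_Ju)/t_J\|\le\theta^2+6D/t_J\le7\theta$. ∎

**Lemma B.4** (Rigidity). *Let $N:\mathbb R^d\to\mathbb R^d$ be nonexpansive and surjective, with $N(0)=0$ and $\|N(x)\|\ge\eta\|x\|$ for all $x$. For any unit vectors $x_1,\dots,x_m$, there is a matrix $U$ with*
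$$\Big(\sum_{k=1}^m\|N(x_k)-Ux_k\|^2\Big)^{1/2}\le3\theta\big(\lceil\log_2m\rceil+2\big)\sqrt m.$$

*Proof.* *Step 1: linear relations are nearly preserved.* Expanding $\|N(x)-N(y)\|^2\le\|x-y\|^2$ gives
$$2\langle N(x),N(y)\rangle\ge2\langle x,y\rangle-\theta\big(\|x\|^2+\|y\|^2\big).\tag{11}$$
Let $\sum_ka_ky_k=0$ be a finite relation with all $a_k>0$. Put
$$a=\sum_ka_k,\qquad S=\sum_ka_k\|y_k\|^2,\qquad w=\sum_ka_kN(y_k),\qquad\tau=\frac{\eta^2}{\theta a}.$$
By surjectivity, some $y$ satisfies $N(y)=-\tau w$, and then $\|y\|\le\tau\|w\|/\eta$. Apply (11) to each pair $(y_k,y)$ and sum with weights $a_k$:
$$-2\tau\|w\|^2\ge-\theta S-\theta a\|y\|^2\ge-\theta S-\tau\|w\|^2.$$
With $\omega=\theta/\eta$, this says
$$\Big\|\sum_ka_kN(y_k)\Big\|\le\omega\sqrt{aS}.\tag{12}$$

Let $F(x)=(N(x)-N(-x))/2$. The relation $x+(-x)=0$ gives $\|N(x)-F(x)\|\le\omega\|x\|$. The odd map $F$ also satisfies (12), by the triangle inequality. Apply this to the relations $(x+y)+(-x)+(-y)=0$ and $tx+t(-x)=0$ with $t>0$. We obtain
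$$\|F(x+y)-F(x)-F(y)\|^2\le3\omega^2\big(\|x+y\|^2+\|x\|^2+\|y\|^2\big),\tag{13}$$
$$\|F(tx)-tF(x)\|^2\le\omega^2|t|(1+|t|)^2\qquad\text{when }\|x\|=1.\tag{14}$$
By oddness, (14) holds for all real $t$.

*Step 2: random sums.* Let $\xi_1,\dots,\xi_m$ be independent standard Gaussians. Define
$$X_I=\sum_{k\in I}\xi_kx_k,\qquad X=X_{\{1,\dots,m\}},\qquad Y=\sum_{k=1}^m\xi_kF(x_k).$$
Halve $\{1,\dots,m\}$ repeatedly to form a binary tree of depth $h=\lceil\log_2m\rceil$ with singleton leaves. For an internal node $I$ with children $I',I''$, and for a leaf $\{k\}$, set
$$E_I=F(X_I)-F(X_{I'})-F(X_{I''}),\qquad E_{\{k\}}=F(\xi_kx_k)-\xi_kF(x_k).$$
The sum of all these vectors is $F(X)-Y$.

Since $\mathbb E\|X_I\|^2=|I|$ and $\mathbb E\big[|\xi_1|(1+|\xi_1|)^2\big]=2+3\sqrt{2/\pi}<6$, inequalities (13) and (14) give $\mathbb E\|E_I\|^2\le6\omega^2|I|$ at every node. Each $E_I$ has mean zero because it is an odd function of $(\xi_k)_{k\in I}$.

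Group the internal nodes by depth, and put all leaves in one further group. Within a group the index sets are disjoint, so the vectors are independent. Each group's sum thus has second moment at most $6\omega^2m$. Minkowski's inequality gives
$$\big(\mathbb E\|F(X)-Y\|^2\big)^{1/2}\le(h+1)\omega\sqrt{6m}.$$

*Step 3: Gaussian conditioning.* The pair $(X,Y)$ is centered and jointly Gaussian, so $\mathbb E[Y\mid X]=UX$ for some matrix $U$. Conditional expectation minimizes mean squared error among functions of $X$. Therefore
$$\sum_k\|F(x_k)-Ux_k\|^2=\mathbb E\|Y-UX\|^2\le\mathbb E\|Y-F(X)\|^2.$$
Replacing $F(x_k)$ by $N(x_k)$ adds at most $\omega\sqrt m$ to the square root of the left side. The claim follows from $\sqrt6\,\omega\le3\theta$. ∎

**Lemma B.5** (Number of secant updates). *Suppose all centers satisfy $\|c-z^\star\|\le3D$.*

*(a) If $\kappa<1$ and $\bar D=dD$, there are fewer than $6d$ secant updates.*

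*(b) In the setting of Theorem 4.2, there are at most $6\|M\|_F^2$ secant updates.*

*Proof.* Consider the first $m$ updates. Let $W_k,u_k,v_k$ be the values of $W,u,\hat b_J$ just before the $k$th, so that $W_1=\eta I$. For any matrix $U$,
$$W_{k+1}-U=(W_k-U)(I-u_ku_k^\top)+(v_k-Uu_k)u_k^\top.$$
Consequently,
$$\|W_{k+1}-U\|_F^2=\|W_k-U\|_F^2-\|(W_k-U)u_k\|^2+\|v_k-Uu_k\|^2.$$
Put $\mathcal E=(\sum_k\|v_k-Uu_k\|^2)^{1/2}$. Summing gives $\sum_k\|(W_k-U)u_k\|^2\le\|\eta I-U\|_F^2+\mathcal E^2$. By Lemma B.3(b) and the triangle inequality,
$$0.85\sqrt m\le\Big(\sum_k\|v_k-W_ku_k\|^2\Big)^{1/2}\le\|\eta I-U\|_F+2\mathcal E.\tag{15}$$
This holds for every $U$, including one chosen after the run.

Set $N(x)=N_\star(t_Jx)/t_J$. This map is the same in every round, and $\|v_k-N(u_k)\|\le7\theta$ by Lemma B.3(b).

(a) Suppose $m=6d$ updates occur. By Lemma B.1, $N$ satisfies the hypotheses of Lemma B.4. Apply that lemma to $u_1,\dots,u_{6d}$ together with the $d$ standard basis vectors. Since $\lceil\log_2(7d)\rceil+2\le J$, the resulting matrix $U$ has total error at most
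$$3\theta J\sqrt{7d}\le0.001\sqrt d.$$
The basis vectors have images of norm at most one, so $\|U\|_F\le1.001\sqrt d$. Also $\mathcal E\le0.001\sqrt d+7\theta\sqrt{6d}\le0.002\sqrt d$. Then (15) gives $0.85\sqrt6\le2.005$. This is false, because $0.85\sqrt6>2.08$.

(b) Write $H(z)=M(z-z^\star)+G(z)$ with $\|G(z)\|\le B$. Letting $z-z^\star$ grow along rays shows that $\|M\|_{\mathrm{op}}\le1$. The pair defining $N_\star(p)$ satisfies $g=M(p-sg)+G(z)$. By (5),
$$N_\star(p)=Up+\tfrac\theta2(I+sM)^{-1}G(z),\qquad U=\eta I+\tfrac\theta2(I+sM)^{-1}M.$$
Since $\frac\theta2\|(I+sM)^{-1}\|_{\mathrm{op}}\le2s\le2$, we have
$$\|U-\eta I\|_F\le2\|M\|_F,\qquad\|N(u_k)-Uu_k\|\le2B/t_J\le2\theta.$$
Hence $\mathcal E\le9\theta\sqrt m$. Now (15) gives $(0.85-18\theta)\sqrt m\le2\|M\|_F$, so $m\le6\|M\|_F^2$. ∎

**Proof of Theorem 4.1.** Every center lies in $\mathcal P\subseteq\mathbb B(z_0,2D)$, so Lemmas B.3 and B.5 apply. Initially $\mathbb B(z^\star,\varrho)\subseteq\mathcal P$. Every cut preserves this inclusion, since for $\|y\|\le\varrho$,
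$$\langle g_j,z^\star+y-c\rangle\le-\varrho\|g_j\|+\|g_j\|\|y\|\le0.$$

Grünbaum (1960) proved that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-\exp(-1)$ of its volume. Comparing volumes bounds the number of cuts by $3d\ln(2D/\varrho)=\mathcal O(dJ)$. There are fewer than $6d$ secant updates by Lemma B.5(a).

The algorithm therefore returns within $\mathcal O(dJ)$ rounds, each costing $\mathcal O(J^2\log^2J)$ calls. The returned pair lies in $\Gamma$ and has $\|g\|\le\epsilon$. Finally, $J=\mathcal O(\Lambda)$. ∎

**Remark B.6** (Polynomial arithmetic). Suppose a convex set lies in a known ball of radius $R$ and contains a ball of radius $r\le R/2$. Vaidya (1996) finds a point of the set with $\mathcal O(d\log(dR/r))$ separation queries and polynomially many arithmetic operations.

Apply this method to $\mathbb B(z^\star,\varrho/2)$. A query outside $\mathbb B(z_0,2D)$ can be separated without an oracle call. At any other query $c$, repeat rounds until a solution or a cut appears, keeping $W$ between queries. No cut is possible when $c\in\mathbb B(z^\star,\varrho/2)$, so this process returns a solution within the bound of Theorem 4.1.

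**Proof of Theorem 4.2.** By Lemma B.3(a), each cut under the step rule decreases $\|c-z^\star\|^2$ by at least $\varrho^2$. By induction, all centers stay within distance $D$ of $z^\star$, and there are at most $D^2/\varrho^2=\mathcal O(J^4D^2/\epsilon^2)$ cuts. Add the updates counted in Lemma B.5(b) and the final round, multiply by the cost of a round, and use $J=\mathcal O(\ell)$. ∎

**Proof of Theorem 4.3.** Take $z_0=0$, let $Q$ be Haar distributed on $SO(d)$, and set
$$H(z)=L(Qz-De_1),\qquad z^\star=DQ^\top e_1,$$
where $e_1$ is the first basis vector. This operator is $L$-Lipschitz. It satisfies (1) whenever $\kappa L\ge-\lambda_{\min}((Q+Q^\top)/2)$.

The function $\det(I+Q)$ is analytic and not identically zero on the connected group $SO(d)$. So $-1$ is almost surely not an eigenvalue of $Q$, and the threshold above is almost surely below one. Choose $0\le\kappa_d<1/L$ such that (1) holds with probability at least $1/2$. The method then succeeds on this random instance with probability at least $1/3$.

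Suppose $T+1<d/4$, and fix the method's random seed. Treat its output $\hat z$ as query $T+1$. By Gram–Schmidt, choose orthonormal $v_1,\dots,v_{T+1}$ such that query $k$ lies in $\mathrm{span}(v_1,\dots,v_k)$ and $v_k$ is determined by $Qv_1,\dots,Qv_{k-1}$.

Conditionally on these images, the law of $Q$ is invariant under left multiplication by rotations that fix them. Hence $Qv_k$ is uniform on the unit sphere of their orthogonal complement, which has dimension at least two. The vectors $Qv_1,\dots,Qv_{T+1}$ therefore form a uniformly random orthonormal frame. If $\Pi$ projects onto their span, then $\mathbb E\|\Pi e_1\|^2=(T+1)/d$.

The vector $Q\hat z$ lies in this span. Thus $\|H(\hat z)\|\le LD/2$ forces $\|\Pi e_1\|^2\ge3/4$. By Markov's inequality, success has probability at most $4(T+1)/(3d)<1/3$. Averaging over the seed gives a contradiction. ∎

**Remark B.7** (The endpoint). Let $L=1$, $d\ge2$, $z_0=0$, and $z^\star\perp e_1$. Consider
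$$H(z)=h(z)e_1,\qquad h(z)=\min\big\{\|z-z^\star\|,\ \max\{2\epsilon,-\langle z,e_1\rangle\}\big\}.$$
This operator is $1$-Lipschitz and vanishes at $z^\star$. Since $h(z)\ge\max\{0,-\langle z,e_1\rangle\}$, it satisfies (1) with $\kappa=1$.

If the projection of $z$ onto $e_1^\perp$ is at distance at least $2\epsilon$ from $z^\star$, then $h(z)=\max\{2\epsilon,-\langle z,e_1\rangle\}$. This value exceeds $\epsilon$ and does not depend on $z^\star$. The radius-$D$ ball of $e_1^\perp$ contains at least $(D/(4\epsilon))^{d-1}$ points at mutual distance at least $4\epsilon$, and each query or output tests at most one of them. A deterministic method thus needs at least $(D/(4\epsilon))^{d-1}-1$ calls, so Theorem 4.1 fails at $\kappa L=1$.

**Proof of Corollary 4.4.** Use the better of Theorem 4.1 and Theorem 4.2, the latter with $M=0$ and the bound (3). The equilibrium estimate follows the argument of Corollary D.10 in Anonymous (2027). At the returned point, gradient dominance and the form of the policy blocks give
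$$\delta_Q+\delta_S\le\frac{\|\nabla_\phi g_Q\|^2+\|\nabla_\psi g_S\|^2}{2\mu}\le\frac{(\epsilon+C_f)^2}{2\mu\lambda^2}\le\varepsilon.$$
Both gaps are nonnegative, so neither player can gain more than $\varepsilon$ by deviating. ∎
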